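# A Short Proof of the Error Bounds for Fast Low-rank Approximation of a Matrix

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm of Nguyen, Do and Tran flips the signs of the rows of an $m\times n$ matrix $A$ at random, applies an orthonormal transform, and keeps about $d$ rows. It returns the best rank-$k$ approximation of $A$ within their span. We give an elementary analysis of this algorithm, for every transform and with no more samples than the original theorem requires, up to its unspecified constant.

1) The Frobenius error is at most $(1+\eta)\|A-A_k\|_F$ with probability at least $1-2\beta$.

2) On the same event, the spectral error is at most $\sqrt{2+2m/d}\,\|A-A_k\|$.

3) Both bounds follow from one Gaussian integral, one variance computation and a short recursion. No concentration theorem or noncommutative trace inequality is used.

4) Two passes suffice. We recover the original operation count except for one matrix product, which that count omits. Including this product, we obtain the count up to an arbitrarily small power of $d$.

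**Categories and Subject Descriptors:** F.2.1 [Numerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

The truncated singular value decomposition (SVD) gives the best approximation of a prescribed rank, but it is expensive to compute for a large matrix. Randomized methods restrict the search to the span of a few vectors. These may be rows of the input, as in Frieze et al. [2] and Drineas et al. [3], or random combinations of rows, as in Sarlós [4]. Such combinations can be formed quickly with random signs and a fast transform [5], [6]. Nguyen, Do and Tran [1] proved Frobenius and spectral error bounds for a method of this kind. Their proof uses the noncommutative Khintchine inequality, Talagrand's inequality for empirical processes, and concentration for Rademacher sums in Banach spaces.

The simplest later proof that we know, and the work closest to ours, is that of Boutsidis and Gittens [9], which builds on Tropp [7] and Halko et al. [8]. For the Hadamard transform it already attains the order of sample size in Theorem 1 below. It needs three concentration results:

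- concentration of convex functions of random signs, to bound row norms;
- the matrix Chernoff inequality, to show that the sample sees every leading singular direction;
- a separate exponential tail bound for the sampled product of the leading singular vectors with the residual.

The more elementary approaches to the second item use the Golden–Thompson inequality [11], or symmetrization and a matrix Khintchine inequality [12]. Cohen et al. [10] sharpen the estimates through high moments of the operator norm. Townsend and Wang [13] show that the residual needs attention of its own: isotropy and a lower singular value bound do not by themselves give relative error with high probability.

Our proof removes the third item altogether. The output depends only on the *span* of the sampled rows, so the analysis may weight those rows as it likes. We place logarithmically many small independent samples inside the actual one, and give weight zero to each small sample whose product with the residual is too large. That product is then small by construction, and the rows of the residual never have to be bounded. It remains to check that the surviving samples see every leading direction. We do this, without the second item, by expanding a power of an average into products of contractions. A Gaussian integral replaces the first item.

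We have not found this weighting, or our proof of Lemma 3, in the literature. The other ingredients are known. Lemma 1 is a weighted version of the usual deterministic reduction [3], [4], [8]. Lemma 2 is the variance computation for sampled matrix products [14]. Theorem 2 appears, with other constants, in [1] and [7], and we prove it by the Gaussian linearization used in [15]. Discarding bad blocks is in the spirit of the median of means [16]. Comparing sampling schemes through Jensen's inequality goes back to Hoeffding [17] (see also [18]). The contraction step in Lemma 3 is modeled on the analysis of the randomized Kaczmarz method [19].

Section 2 fixes notation, and Section 3 states the algorithm and the theorem. Section 4 reduces the theorem to two probabilistic statements. These are proved in Section 5 with the help of two expectation bounds, which are established in Section 6.

## 2. NOTATIONS AND REVIEW OF LINEAR ALGEBRA

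The $j$-th row of a matrix $X$ is $x_j$, and $X^*$ is the conjugate transpose. For Hermitian matrices, $M\preceq N$ means that $N-M$ is positive semidefinite. Logarithms are natural unless a base is shown.

### 2.1 Matrix and vector norms

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Recall that $\|MN\|_F\le\|M\|\,\|N\|_F$. If $M^*N=0$ or $MN^*=0$, then expanding the corresponding Gram matrix of $M+N$ gives

$$\|M+N\|_F^2=\|M\|_F^2+\|N\|_F^2,\qquad \|M+N\|^2\le\|M\|^2+\|N\|^2. \tag{1}$$

### 2.2 Singular value decomposition

For $1\le k\le\min\{m,n\}$, let $U_k$ consist of $k$ leading orthonormal left singular vectors of $A$. The truncated SVD $A_k=U_kU_k^*A$ is a nearest matrix of rank at most $k$ in both norms. The orthogonal projector onto the row space of a matrix $C$ is $C^\dagger C$.

## 3. THE ALGORITHM AND MAIN RESULTS

Let $F$ be any $m\times m$ orthogonal or unitary matrix, and put $\mu=\max_{i,j}|F_{ij}|^2\ge 1/m$.

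> **Algorithm 1** (Nguyen, Do and Tran [1])
>
> **Input:** $A\in\mathbb R^{m\times n}$, a rank $k$ and a sample size $d$.
>
> 1. Draw a diagonal matrix $D$ of independent uniform signs $\epsilon_1,\dots,\epsilon_m$.
> 2. Independently, put each $j\in\{1,\dots,m\}$ into $\Omega$ with probability $p=\min\{1,d/m\}$.
> 3. Form $C=\sqrt{m/d}\,F_\Omega DA$, where $F_\Omega$ holds the rows of $F$ indexed by $\Omega$.
> 4. Form $AP$, where $P=C^\dagger C$.
> 5. Return $\tilde A_k=(AP)_k$.

The matrices in Steps 4 and 5 are kept in factored form. We call $F$ *fast* if any $\ell$ prescribed entries of $Fv$ can be computed in $\mathcal O(m\log(\ell+1))$ operations. The Walsh–Hadamard matrix is fast [20, Theorem 2.1]. This property matters only for the running time.

**THEOREM 1.** *Let $\eta\in(0,1]$, $\beta\in(0,1)$ and*

$$d\ \ge\ 3072\,\frac{\mu m}{\eta}\Big(k+\log\frac m\beta\Big)\Big\lceil\log_2\frac k\beta\Big\rceil. \tag{2}$$

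*With probability at least $1-2\beta$, the output of Algorithm 1 satisfies both*

1. $\|A-\tilde A_k\|_F\le(1+\eta)\|A-A_k\|_F$,
2. $\|A-\tilde A_k\|\le\sqrt{2+2m/d}\ \|A-A_k\|$.

*Moreover, if $F$ is fast:*

3. *The algorithm makes two passes over $A$. Its expected cost is $\mathcal O(mn\log d+(m+n)d^2)$, plus one product of $A$ with a matrix of at most $|\Omega|$ columns. Including that product, the expected cost is $\mathcal O\big((mn+(m+n)d^2)\,d^{\gamma}\big)$ for any fixed $\gamma\in(0,1]$.*

*Remark 1.* Claims 1 and 2 contain the error bounds of [1, Theorem 1]. That theorem allows failure probabilities $5\beta$ and $2\beta$, and takes $d$ of order

$$\frac{\mu^2m^2}{\eta}\max\Big\{k,\sqrt k\log\frac m\beta\Big\}\max\Big\{\log k,\log\frac1\beta\Big\}.$$

Its probability statements are vacuous unless $\beta<1/2$. In that range a constant multiple of this quantity satisfies (2), because $\mu m\ge1$. Also $\sqrt{2+2m/d}<2+\sqrt{2m/d}$, which gives the strict spectral inequality of [1] whenever $A\ne A_k$. If $A=A_k$, both sides vanish. To get a real output from a complex $F$, stack the real and imaginary parts of $C$. The proof uses only that $P$ is an orthogonal projector with $CP=C$.

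*Remark 2.* Claim 3 is weaker than the time bound printed in [1], which is $\mathcal O(mn\log d+(m+n)d^2)$ in total. The argument there speeds up Step 3 but does not account for the product in Step 4. By the classical method that product costs $\mathcal O(mnd)$, and this term appears in [9, Theorem 2.1]. We do not know how to replace $d^\gamma$ by the printed logarithm, and we do not claim that bound.

## 4. PROOF OF THEOREM 1

If $d\ge m$, then $AP=A$ and both error bounds are immediate. For these bounds we may therefore assume $p=d/m<1$. Let $\delta_j$ be the indicator of $j\in\Omega$, and set

$$H=A-A_k,\qquad X=FDU_k,\qquad Y=FDH.$$

Since $FD$ is unitary, $X^*X=I$ and $X^*Y=0$, and $Y$ has the same norms as $H$.

Call a real diagonal $m\times m$ matrix $\Lambda$ *admissible* if

$$0\le\Lambda_{jj}\le\delta_j/p\quad\text{for all }j, \tag{3}$$

$$X^*\Lambda X\succeq\tfrac12I, \tag{4}$$

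$$\|X^*\Lambda Y\|_F^2\le\tfrac\eta2\|Y\|_F^2. \tag{5}$$

The algorithm never computes such a matrix. Its existence is enough.

**LEMMA 1.** *If an admissible matrix exists, then claims 1 and 2 of Theorem 1 hold.*

The next two theorems supply one. The first concerns only the signs, and the second only the sample.

**THEOREM 2.** *With probability at least $1-\beta$, every row of $X=FDU_k$ satisfies $\|x_j\|^2\le4\mu\big(k+\log\frac m\beta\big)$.*

**THEOREM 3.** *Fix matrices $X,Y$ with $X^*X=I_k$, $X^*Y=0$ and $\max_j\|x_j\|^2\le r$. Let $\eta\in(0,1]$, let $s\ge1$ be an integer, and suppose $p\ge768\,rs/\eta$. Then an admissible matrix exists with probability at least $1-k2^{-s}$ over $\Omega$.*

PROOF. (*Theorem 1*) Take $r=4\mu(k+\log\frac m\beta)$ and $s=\lceil\log_2\frac k\beta\rceil$. Then (2) says that $p\ge768\,rs/\eta$, and $k2^{-s}\le\beta$. Condition on any $D$ for which the conclusion of Theorem 2 holds, and apply Theorem 3. An admissible matrix exists with overall probability at least $1-2\beta$, so Lemma 1 gives claims 1 and 2. Claim 3 is checked in Section 4.2. □

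### 4.1 Proof of Lemma 1

PROOF. Put $G=X^*\Lambda X$ and $W=G^{-1}X^*\Lambda$, so that $WX=I$. By (4), $\|G^{-1}\|\le2$. By (3), $\Lambda^2\preceq\Lambda/p$, and hence $WW^*\preceq G^{-1}/p$. Together with (5), these facts give

$$\|WY\|_F^2\le2\eta\|H\|_F^2,\qquad\|WY\|^2\le\frac2p\|H\|^2.$$

The matrix $B=U_kWFDA$ has rank at most $k$. Since $\Lambda$ vanishes outside $\Omega$, the rows of $B$ are combinations of rows of $C$, so $BP=B$. From $FDA=XU_k^*A+Y$ we get $A-B=H-U_kWY$. As $H^*U_k=0$, (1) yields

$$\|A-B\|_F^2\le(1+2\eta)\|H\|_F^2,\qquad\|A-B\|^2\le\Big(1+\frac2p\Big)\|H\|^2. \tag{6}$$

Since $\tilde A_kP=\tilde A_k$, we may also apply (1) to $A-\tilde A_k=A(I-P)+(AP-\tilde A_k)$. The optimality of the truncated SVD gives

$$\|A-\tilde A_k\|_F^2\le\|A(I-P)\|_F^2+\|AP-B\|_F^2=\|A-B\|_F^2.$$

For the spectral norm, use $A(I-P)=(A-B)(I-P)$ and $\|AP-\tilde A_k\|\le\|AP-A_kP\|\le\|H\|$ to get

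$$\|A-\tilde A_k\|^2\le\|A-B\|^2+\|H\|^2.$$

Both claims follow from (6), because $1+2\eta\le(1+\eta)^2$. □

### 4.2 Passes and running time

Let $\ell=|\Omega|$. If $\ell=0$ the output is zero, so suppose $\ell\ge1$. The first pass computes $C$ in $\mathcal O(mn\log(\ell+1))$ operations. A matrix $R$ whose rows form an orthonormal basis of the row space of $C$ costs $\mathcal O(n\ell^2)$. The second pass computes the product $AR^*$. Its SVD, at the customary cost $\mathcal O(m\ell^2)$, gives $\tilde A_k=(AR^*)_kR$.

For the last sentence of claim 3, and nowhere else, we use Uznański's theorem on rectangular matrix multiplication, $\omega(1,\frac12,1)=2$ [21]. The exponent is symmetric in the three dimensions, so a $b\times b$ matrix can be multiplied by a $b\times\lceil\sqrt b\rceil$ matrix in $\mathcal O(b^{2+\gamma/2})$ operations. Take $b=\min\{m,n,\ell^2\}$, and split $AR^*$ into $\mathcal O(mn\ell/b^{5/2})$ such products. They cost $\mathcal O(\ell^\gamma\,mn\ell/\sqrt b)$ in total, and $mn\ell/\sqrt b\le mn+(m+n)\ell^2$.

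Finally, $\ell$ is binomial with mean at most $d$. Hence $\mathbb E\log(\ell+1)\le\log(d+1)$ and $\mathbb E\ell^a=\mathcal O(d^a)$ for $0<a\le3$. Taking expectations proves claim 3. □

## 5. PROOFS OF THEOREMS 2 AND 3

We first state two expectation bounds, whose proofs are in Section 6. For a Hermitian matrix $G$, let

$$\varphi(G)=\max\{0,\ \lambda_{\max}(I-G)\}.$$

This function is nonnegative, and it is convex because it is a supremum of affine functions of $G$.

**LEMMA 2.** *Let $\Delta=\operatorname{diag}(\xi_j/q)$, where the $\xi_j$ are independent $0/1$ variables of mean $q$. Let $X$ and $Z$ be fixed matrices with $m$ rows and $\max_j\|x_j\|^2\le r$. Then $N=X^*(\Delta-I)Z$ satisfies*

$$\mathbb E\,N^*N\preceq\frac rq\,Z^*Z.$$

**LEMMA 3.** *Let $s\ge1$ be an integer and $T=16s$. Let $G_1,\dots,G_T$ be independent positive semidefinite $k\times k$ matrices with $\mathbb E(I-G_t)^2\preceq\frac1{16}I$. Then their average $\bar G$ satisfies*

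$$\mathbb E\,\varphi(\bar G)^{2s}\le k\,8^{-s}.$$

### 5.1 Proof of Theorem 2

PROOF. Let $g\in\mathbb C^k$ be a column vector, independent of $D$, whose $2k$ real coordinates are independent standard Gaussians. For every row vector $v$ we have $\mathbb E_g\,e^{\operatorname{Re}(vg)}=e^{\|v\|^2/2}$. Write $x_j=\sum_i\epsilon_iF_{ji}u_i$, where the $u_i$ are the rows of $U_k$, and take $v=x_j/\sqrt{2\mu}$. Averaging over the signs first, and using $\cosh a\le e^{a^2/2}$, we get

$$\mathbb E\,e^{\|x_j\|^2/(4\mu)}=\mathbb E_g\prod_i\cosh\frac{\operatorname{Re}(F_{ji}u_ig)}{\sqrt{2\mu}}\le\mathbb E_g\,e^{\|U_kg\|^2/4}=\mathbb E_g\,e^{\|g\|^2/4}=2^k.$$

By Markov's inequality, row $j$ violates the stated bound with probability at most $2^ke^{-k}\beta/m\le\beta/m$. Summing over $j$ finishes the proof. □

### 5.2 Proof of Theorem 3

PROOF. Put $T=16s$ and $q=p/T$, so that $r/q\le\eta/48$.

*Small samples inside $\Omega$.* Draw independent $0/1$ variables $\xi_{tj}$ of mean $q$, for $t\le T$ and $j\le m$. For each $j$, the event that some $\xi_{tj}$ equals $1$ has probability at most $Tq=p$. Using a fresh coin for each $j$, enlarge it to an event of probability exactly $p$, and let $\delta_j$ be its indicator. Then $\Omega=\{j:\delta_j=1\}$ has the required distribution.

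Variables belonging to different $j$ are independent, and $\xi_{tj}\le\delta_j$. Therefore $\mathbb E[\xi_{tj}\mid\Omega]=\delta_jq/p$. The independent matrices $\Delta_t=\operatorname{diag}(\xi_{tj}/q)$ thus satisfy

$$\mathbb E[\Delta_t\mid\Omega]=\operatorname{diag}(\delta_j/p). \tag{7}$$

*Discarding the bad samples.* Call $t$ *bad* if $\Delta_t$ violates (5). Apply Lemma 2 with $Z=Y$ and take traces. Since $X^*Y=0$, this gives

$$\mathbb E\|X^*\Delta_tY\|_F^2\le\frac\eta{48}\|Y\|_F^2.$$

So $t$ is bad with probability at most $1/24$ (and never, if $Y=0$).

Let $\Lambda_t=0$ if $t$ is bad and $\Lambda_t=\Delta_t$ otherwise. The matrices $G_t=X^*\Lambda_tX$ are independent and positive semidefinite. Lemma 2 with $Z=X$ gives

$$\mathbb E(I-G_t)^2\preceq\mathbb E(I-X^*\Delta_tX)^2+\mathbb P(t\text{ is bad})\,I\preceq\Big(\frac1{48}+\frac1{24}\Big)I=\frac1{16}I.$$

*Averaging.* Define the diagonal matrix

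$$\Lambda=\mathbb E\Big[\frac1T\sum_{t=1}^T\Lambda_t\ \Big|\ \Omega\Big].$$

It satisfies (3), by (7) and $0\preceq\Lambda_t\preceq\Delta_t$. It satisfies (5), because every $\Lambda_t$ does and the condition is convex.

Only (4) can fail, and it does so exactly when $\varphi(X^*\Lambda X)>1/2$. Since $X^*\Lambda X=\mathbb E[\bar G\mid\Omega]$, Markov's inequality, Jensen's inequality and Lemma 3 give

$$\mathbb P\big(\text{(4) fails}\big)\le4^s\,\mathbb E\,\varphi\big(\mathbb E[\bar G\mid\Omega]\big)^{2s}\le4^s\,\mathbb E\,\varphi(\bar G)^{2s}\le k2^{-s}.\qquad\square$$

## 6. EXPECTATION BOUNDS

PROOF. (*Lemma 2*) We have $N=\sum_j(\xi_j/q-1)\,x_j^*z_j$. The coefficients are independent, with mean zero and variance $(1-q)/q$. The cross terms of $N^*N$ therefore vanish in expectation, leaving

$$\mathbb E\,N^*N=\frac{1-q}q\sum_j\|x_j\|^2\,z_j^*z_j\preceq\frac rq\,Z^*Z.\qquad\square$$

PROOF. (*Lemma 3*) Obtain $K_t$ from $I-G_t$ by replacing its negative eigenvalues with zero. Since $G_t\succeq0$,

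$$0\preceq K_t\preceq I,\qquad I-G_t\preceq K_t,\qquad\mathbb EK_t^2\preceq\mathbb E(I-G_t)^2\preceq\tfrac1{16}I.$$

In particular, $\varphi(\bar G)\le\|\bar K\|$, where $\bar K$ is the average of the $K_t$.

Choose $t_1,\dots,t_s$ uniformly from $\{1,\dots,T\}$, independently of one another and of the matrices. Put $M_0=I$ and $M_i=K_{t_i}M_{i-1}$. The average of $M_s$ over the indices is $\bar K^s$. As $\bar K$ is Hermitian, Jensen's inequality gives

$$\mathbb E\,\varphi(\bar G)^{2s}\le\mathbb E\|\bar K\|^{2s}\le\mathbb E\|\bar K^s\|_F^2\le\mathbb E\|M_s\|_F^2. \tag{8}$$

Now fix $t_1,\dots,t_{i-1}$ and consider each value of $t_i$.

- If the value is new, then $K_{t_i}$ is independent of $M_{i-1}$. Taking expectations over the matrices,
$$\mathbb E\|M_i\|_F^2=\mathbb E\operatorname{tr}\big(M_{i-1}^*(\mathbb EK_{t_i}^2)M_{i-1}\big)\le\tfrac1{16}\,\mathbb E\|M_{i-1}\|_F^2.$$
- If the value has occurred before, we still have $\|M_i\|_F\le\|M_{i-1}\|_F$, because $\|K_{t_i}\|\le1$. This case has probability at most $s/T=1/16$.

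Averaging over all the indices gives

$$\mathbb E\|M_i\|_F^2\le\Big(\frac1{16}+\frac1{16}\Big)\mathbb E\|M_{i-1}\|_F^2.$$

Since $\|M_0\|_F^2=k$, the right side of (8) is at most $k8^{-s}$. □

## 7. CONCLUSION

Both error bounds of Nguyen, Do and Tran follow from the existence of a single weighting of the sampled rows. The weighting controls the residual by construction, and its one remaining property follows from a second-moment recursion. We have not tried to optimize the constant in (2). We leave open whether the exact projection in Step 4 can be carried out within the time stated in [1].
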